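# Omitting Wavelets instead of Constructing Boundary Wavelets

Claude

*Autonomous unpublished manuscript*

### Abstract

The restriction of a periodic wavelet basis to a subset of the torus is redundant. We ask whether omitting some of its members is enough to obtain a Riesz basis. For Chui-Wang wavelets of order $m$ on an interval with dyadic end points we give an exact criterion for a family of omission rules. Keeping the wavelets centred in the interval is stable if and only if $m\le2$, whereas a shifted rule is stable for every $m$. This yields well-conditioned hyperbolic wavelet regression for non-periodic functions, with the periodic error rate, in every dimension. On general sets the answer is negative for Haar, Daubechies and Chui-Wang wavelets alike. Every selection fails on a generic measurable set, and even on a suitable union of intervals with one accumulation point. For the Haar system the failure persists after renormalization, which answers a question of Weigt.

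*Keywords:* Wavelets on the interval, Riesz bases, Euler-Frobenius polynomials, smooth sets, least squares approximation

## 1 Introduction

Wavelet algorithms are simplest on the torus, but data usually live on a domain with boundary. A cheap remedy is to place the domain $E$ inside the torus and to use the periodic wavelets unchanged. Their restrictions form a frame of $L_2(E)$, and the resulting system matrices can be singular. We study the following question.

*Do the restricted wavelets contain a Riesz basis of $L_2(E)$, and which ones have to be omitted?*

**Motivation**

Potts and Weidensager [17] transform non-periodic samples to a cube of side length $1-\eta$ in $\mathbb T^d$ and fit periodic Chui-Wang wavelets by least squares. Their error analysis of this extension method covers $d=1$ and assumes an eigenvalue bound. For $d>1$ they remark that stability requires omitting wavelets at the boundary, without giving a rule. Since tensor products of Riesz bases are Riesz bases, a univariate rule would serve all dimensions.

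**The approach**

On an interval, all linear relations between the restricted Chui-Wang wavelets come from exponential splines. This reduces stability to the spectral radius of a positive $(m-1)\times(m-1)$ matrix, see Theorem 3.1. The critical value is $2^{-1/2}\approx0.707$. The rule that keeps the wavelets centred in the interval gives $0.683$ for $m=2$ and exceeds the critical value for every $m\ge3$. Stability returns if one keeps the outermost wavelets and omits wavelets further inside.

For a general set we examine the functions biorthogonal to a hypothetical Riesz basis. Most of their mass is covered by only boundedly many omitted wavelets, see Lemma 4.1. This is impossible if the local density of $E$ changes slowly from scale to scale, see Theorem 4.2.

**Related work and other approaches**

The established bases on intervals contain newly constructed boundary functions [5, 6, 9, 15]. Han and Michelle [10] give such a construction for arbitrary compactly supported biorthogonal wavelets. Meyer [15] starts from restricted wavelets, but orthogonalizes them afterwards. Coppé and Huybrechs [8] keep the redundancy and regularize. We use only the given functions.

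For exponentials, the trigonometric system contains a Riesz basis for every finite union of intervals [11], and there is a set with no Riesz basis of exponentials [12]. Corollary 4.3 is a wavelet counterpart of the latter result. Abstract frames without Riesz bases appear in [3], and subframes of nearly critical density in [2].

Closest to Section 4 is the work of Weigt [20]. He proved that the normalized Haar functions $h_J1_E$ with $|J\cap E|\ge p|J|$ form a Riesz sequence for all $E$ exactly when $p>2/3$. He asked whether some other rule always splits the Haar system into a Riesz sequence on $E$ and one on its complement [20, Question 1]. Theorem 4.4 shows that no rule does.

**Outline**

Section 2 fixes the notation. Section 3 treats intervals and Section 4 measurable sets. Section 5 contains the application to regression. One elementary estimate is postponed to Appendix A.

## 2 Preliminaries

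**Notation**

Let $\mathbb T=\mathbb R/\mathbb Z$. We use real $L_2$-spaces with norm $\|\cdot\|$ and regard $L_2(E)$ as the space of functions vanishing outside $E$. The spectral radius is denoted by $\operatorname{spr}$.

### 2.1 Periodic wavelets and their restrictions

Let $\psi$ be bounded, supported in $[0,\ell]$ with $\ell\in\mathbb N$, of mean zero, and in $H^\gamma(\mathbb R)$ for some $0<\gamma<1$. For $\lambda=(j,k)$ with $j\ge0$ and $k$ modulo $2^j$, let $\psi_\lambda$ be the periodization of $2^{j/2}\psi(2^j\cdot-k)$. We put
$$|\lambda|=j,\qquad x_\lambda=2^{-j}k,\qquad I_\lambda=x_\lambda+2^{-j}[0,\ell].$$
The constant $1$ counts as the wavelet of level $-1$.

We assume that these functions form a Riesz basis of $L_2(\mathbb T)$. We also assume that the dual basis $(\psi_\lambda^*)$ arises in the same way from a function with $|\psi^*(t)|\lesssim(1+|t|)^{-2}$. In particular $\int\psi^*=0$. Haar, Daubechies and Chui-Wang wavelets satisfy these assumptions.

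For an index set $S$ write
$$[f]_S=\Big(\sum_{\lambda\in S}|\langle f,\psi_\lambda\rangle|^2\Big)^{1/2},$$
and fix $\beta\ge1$ with $[f]_S\le\beta\|f\|$ for all $f$ and $S$.

**Definition 2.1.** The set $S$ is *admissible* for $E$ if $(\psi_\lambda1_E)_{\lambda\in S}$ is a Riesz basis of $L_2(E)$. Equivalently, there is $K\ge1$ such that
$$\|c\|_{\ell_2}\le K\Big\|1_E\sum_{\lambda\in S}c_\lambda\psi_\lambda\Big\|,\qquad \|f\|\le K[f]_S \tag{2.1}$$
for all finitely supported $c$ and all $f\in L_2(E)$. The biorthogonal functions then have norm at most $K$.

### 2.2 Chui-Wang wavelets and exponential splines

The following facts are classical [4, 18]. Let $\varphi$ be the cardinal B-spline of order $m\ge2$ with support $[0,m]$. The Euler-Frobenius polynomial
$$\Pi(t)=\sum_{k=0}^{2m-2}\langle\varphi,\varphi(\cdot-k+m-1)\rangle\,t^k$$
is palindromic. Its zeros are simple and equal to $z_i^{\pm1}$, where $z_i=-r_i$ and $1>r_1>\dots>r_{m-1}>0$. The polynomial $H(t)=(1+t)^{2m}\Pi(t)$ satisfies
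$$H(t)-H(-t)=4^m\,t\,\Pi(t^2).\tag{2.2}$$

We have $\varphi=\sum p_n\varphi(2\cdot-n)$, and the Chui-Wang wavelet is $\psi=\sum q_n\varphi(2\cdot-n)$. The generating polynomials are
$$p(t)=2^{1-m}(1+t)^m,\qquad q(t)=2^{1-m}(1-t)^m\Pi(-t).$$
Here $\ell=2m-1$ and $\psi(\ell-t)=(-1)^m\psi(t)$. Wavelets of different levels are orthogonal. Those of level less than $j$ span the space $V_j$ of periodic splines of order $m$ with knots $2^{-j}\mathbb Z$.

We use Schoenberg's exponential splines and their wavelet analogues,
$$\Phi_z=\sum_kz^k\varphi(\cdot-k),\qquad\Psi_z=\sum_kz^k\psi(\cdot-k).$$
If $\Pi(z)=0$, then $\Phi_z$ is orthogonal to all $\varphi(\cdot-k)$.

**Lemma 2.2.** *For every zero $z$ of $\Pi$ there are nonzero real numbers $\tau(z),\sigma(z)$ with*
$$\Psi_z=\tau(z)\Phi_z,\qquad\Psi_{z^2}=\sigma(z)\Phi_z(2\,\cdot).$$
*Moreover,*
$$\frac{\tau(z_i)}{\sigma(z_i)}=(-1)^{m-1+i}r_i^{2m-2}\kappa(r_i),\qquad \kappa(r):=r\Big(\frac2{1+r}\Big)^m\frac{|\Pi(\mathrm i\sqrt r)|}{\Pi(r)}.$$

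*Proof.* Comparing B-spline coefficients gives
$$2\Psi_{t^2}=q(1/t)\Phi_t(2\,\cdot)+q(-1/t)\Phi_{-t}(2\,\cdot),$$
and the same formula holds for $\Phi_{t^2}$ with $p$ in place of $q$. For $t=z$ the second term vanishes. Hence $\sigma(z)=2^{-m}(1-1/z)^m\Pi(-1/z)>0$.

For $t^2=z$ put $s=1/t$. We have $q(\pm s)/p(\pm s)=H(\mp s)/(1-s^2)^m$, and these two values agree by (2.2). Their common value is $\tau(z)$. As $s$ is imaginary, $|\tau(z)|=|\Pi(s)|$. Since $\Pi$ is palindromic, this gives the stated modulus.

All zeros of $H$ are negative, so $\arg H(\mathrm i\omega)$ increases strictly from $0$ for $\omega\ge0$. By (2.2) it is a positive multiple of $\pi$ exactly when $\Pi(-\omega^2)=0$. The value $\omega=r_i^{-1/2}$ is the $(m-1+i)$-th of these points, which gives the sign. ∎

## 3 First Setting: Intervals

In this section $\psi$ is the Chui-Wang wavelet of order $m\ge2$, and $I=[0,1-\eta]$ with a fixed dyadic $\eta\in(0,1)$. Let $a\in\mathbb N_0$ and $N_j=2^j|I|$. Choose $j_0$ such that $N_{j_0}$ is an integer, $N_{j_0}\ge4m+2a$ and $2^{j_0}\eta\ge2m$.

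On a level $j\ge j_0$, the wavelets that do not vanish on $I$ have the indices $2-2m\le k\le N_j-1$. The reflection of $I$ maps $\psi_{j,k}$ to $(-1)^m\psi_{j,N_j+1-2m-k}$. We define a selection $S_a$ as follows.

- Go through the wavelets of level less than $j_0$ in order of increasing level. Keep each one that is linearly independent on $I$ of those already kept.
- On each level $j\ge j_0$, omit the $m-1$ indices $k=a+2-2m,\dots,a-m$ and their mirror images. Keep the other $N_j$ wavelets.

On the levels $j\ge j_0$, the set $S_0$ keeps exactly the wavelets centred in $I$. We call it the *centre rule*. The parameter $a$ moves the omitted blocks inwards.

### 3.1 A criterion for stability

Define the positive matrix
$$T_a=\Big(r_i^a\,\kappa(r_i)\prod_{\nu\ne i}\frac{r_l^2+r_\nu}{|r_\nu-r_i|}\Big)_{i,l=1}^{m-1}.$$

**Theorem 3.1.**

*(i) For every $j\ge0$, the wavelets in $S_a$ of level less than $j$ form a basis of $V_j|_I$.*

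*(ii) The set $S_a$ is admissible for $I$ if and only if $\operatorname{spr}(T_a)<2^{-1/2}$.*

*Proof.* **Step 1: One level.** Let $j\ge j_0$ and $x\in\mathbb R^{2m-2}$. Denote by $u_j(x)$ the linear combination on $I$, with coefficients $x$, of the functions $2^{j/2}\Phi_{z_i}(2^j\cdot)$ and their mirror images. The mirror images are nonzero multiples of $\Phi_{1/z_i}(2^j\cdot)$. By Lemma 2.2,
$$u_j(x)=\sum_k(D_jx)_k\psi_{j,k},\qquad u_{j+1}(x)=\sum_k(D_j'x)_k\psi_{j,k}\qquad\text{on }I.\tag{3.1}$$
The first $m-1$ columns of $D_j$ and $D_j'$ are $(z_i^k/\tau(z_i))_k$ and $(\sqrt2z_i^{2k}/\sigma(z_i))_k$, respectively. The other columns are their mirror images times $(-1)^m$.

These $4m-4$ columns are geometric sequences with distinct ratios $z_i^{\pm1},z_i^{\pm2}$, so they are independent. As $j\to\infty$, their Gram matrix converges to a positive definite matrix with one block for each end point. Hence, uniformly in $j$,
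$$\|D_j'x'-D_jx\|_{\ell_2}\asymp|x|+|x'|.\tag{3.2}$$

Let $F_j,F_j'$ be the square submatrices of $D_j,D_j'$ formed by the omitted rows. Up to nonzero row and column factors, $F_j$ is a generalized Vandermonde matrix with the distinct positive nodes $r_i^{\pm1}$. It is therefore invertible. By (3.1), each omitted wavelet equals on $I$ some $u_j(x)\in V_j|_I$ plus a combination of kept wavelets of level $j$. Since $\dim V_j|_I=N_j+m-1$, assertion (i) follows.

**Step 2: All relations.** Add to $S_a$ the $2m-2$ omitted wavelets of each level $j\ge j_0$. The synthesis operator $\Sigma$ of this system is bounded and maps onto $L_2(I)$. Write a coefficient sequence as a coarse part in $V_{j_0}|_I$ together with vectors $c_j$, $j\ge j_0$. We claim that
$$\text{coarse part}=u_{j_0}(x_{j_0}),\qquad c_j=D_j'x_{j+1}-D_jx_j\tag{3.3}$$
defines a bijection from the square summable sequences $(x_j)_{j\ge j_0}$ onto $\ker\Sigma$.

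By (3.2) this map is bounded and injective. By (3.1) the partial sums of the wavelet series are $u_j(x_j)$, and they tend to zero. So the range lies in $\ker\Sigma$.

Conversely, let $c\in\ker\Sigma$ and let $f\in L_2(\mathbb T)$ be the sum of its wavelet series. Then $f=0$ on $I$. The sum $f_j$ over the levels below $j$ is the orthogonal projection of $f$ onto $V_j$. Thus $f_j$ is orthogonal to the B-splines of $V_j$ supported in $I$. Its B-spline coefficients with indices $1-m,\dots,N_j-1$ therefore satisfy the recurrence with characteristic polynomial $\Pi$. This means $f_j|_I=u_j(x_j)$ for some $x_j$.

Likewise, $f_{j+1}-f_j$ is orthogonal to the wavelets of level $j$ supported in $I$. So $c_j$ satisfies, on its whole index range, the recurrence with characteristic polynomial
$$\sum_{|k|\le2m-2}\langle\psi,\psi(\cdot-k)\rangle\,t^{k+2m-2}.$$
By Lemma 2.2, both $\Psi_z$ and $\Psi_{z^2}$ are orthogonal to $\psi$ when $\Pi(z)=0$. Hence the zeros of this nonzero polynomial are exactly the $4m-4$ numbers $z_i^{\pm1},z_i^{\pm2}$. It follows that $c_j=D_j'y'-D_jy$ for some $y,y'$. Then (3.1) gives
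$$u_{j+1}(y'-x_{j+1})=u_j(y-x_j).$$

Translation by $1$ multiplies $\Phi_z$ by $z$ and $\Phi_z(2\,\cdot)$ by $z^2$. These multipliers are distinct, so the $4m-4$ functions are independent on $[0,N_j]$. Thus $y=x_j$ and $y'=x_{j+1}$. Finally, (3.2) shows that $(x_j)$ is square summable.

**Step 3: The criterion.** The set $S_a$ is admissible if and only if restriction to the omitted coordinates maps $\ker\Sigma$ bijectively onto $\ell_2$. By (3.3) this map is $(x_j)\mapsto(F_j'x_{j+1}-F_jx_j)$.

As $j\to\infty$ we have $F_j\to F\oplus(-1)^mF$ and $F_j'\to F'\oplus(-1)^mF'$, where
$$F=\big(z_i^k/\tau(z_i)\big)_{k,i},\qquad F'=\big(\sqrt2z_i^{2k}/\sigma(z_i)\big)_{k,i},$$
and $k$ runs through $k_0,\dots,k_0+m-2$ with $k_0=a+2-2m$. In particular the inverses $F_j^{-1}$ are uniformly bounded. Admissibility is therefore equivalent to the invertibility of $\mathrm{Id}-\mathcal C$, where $(\mathcal Cx)_j=F_j^{-1}F_j'x_{j+1}$.

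For $C=F^{-1}F'$, Lagrange interpolation gives
$$C_{il}=\sqrt2\,\tau(z_i)z_i^{-k_0}\Big(\prod_{\nu\ne i}\frac{r_l^2+r_\nu}{r_\nu-r_i}\Big)\frac{z_l^{2k_0}}{\sigma(z_l)}.$$
The product has the sign $(-1)^{m-1-i}$. By Lemma 2.2, $C$ is diagonally similar to $(-1)^a\sqrt2\,T_a$.

If $\operatorname{spr}(C)<1$, then $\limsup_j\|F_j^{-1}F_j'\|<1$ in a suitable operator norm. So $\operatorname{spr}(\mathcal C)<1$, and $\mathrm{Id}-\mathcal C$ is invertible.

Now let $\operatorname{spr}(C)\ge1$, and let $\mathsf B$ be the backward shift on $\ell_2$. The operator $\mathrm{Id}-\mathcal C$ is a compact perturbation of $\mathrm{Id}-(C\oplus C)\otimes\mathsf B$. This block Toeplitz operator is not Fredholm if $C$ has an eigenvalue of modulus one. Otherwise its index is twice the number of eigenvalues of $C$ outside the unit circle, which is positive. In both cases $\mathrm{Id}-\mathcal C$ is not invertible. ∎

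### 3.2 The centre rule and the shifted rule

**Corollary 3.2.** *For $m\ge2$ the centre rule is admissible if and only if $m=2$. For every $m\ge2$, the set $S_a$ is admissible as soon as $r_1^a\operatorname{spr}(T_0)<2^{-1/2}$.*

*Proof.* For $m=2$ we have $r_1=2-\sqrt3$ and $T_0=(1+\sqrt3)/4<2^{-1/2}$.

The spectral radius of a positive matrix is at least its first diagonal entry. For $m=3$ the polynomial $\Pi$ is a multiple of $1+26t+66t^2+26t^3+t^4$. Hence $r_i+1/r_i=13\mp\sqrt{105}$, which gives $(T_0)_{11}=0.755\ldots$. For $m\ge4$, Lemma A.1 gives $(T_0)_{11}>0.71$.

The last assertion follows from the entrywise bound $T_a\le r_1^aT_0$. ∎

For the Haar wavelet ($m=1$) no wavelet of a fine level crosses an end point, so the centre rule is trivially admissible.

**Example 3.3.** For the orders $3$ and $4$ a shift by one position is enough. The rounded values are:

| $m$ | 2 | 3 | 4 |
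|---|---|---|---|
| $\operatorname{spr}(T_0)$ | 0.68 | 1.21 | 2.26 |
| $\operatorname{spr}(T_1)$ | 0.18 | 0.34 | 0.56 |

For $m=3$ the wavelets $k=-4,-3,-2,-1$ cross the left end point. Keeping $-2,-1$ is unstable, and keeping $-4,-1$ is stable.

## 4 Second Setting: Measurable sets

We return to a general wavelet as in Section 2.1.

### 4.1 Smooth sets admit no selection

The first step is a packing estimate for the omitted wavelets. It holds for every set $E$.

**Lemma 4.1.** *Let $S$ satisfy (2.1). There are $C$ and $j_1$, depending only on $\psi$ and $K$, with the following property. If $n\ge j_1$ and $\mu\in L_2(E)$ is orthogonal to all $\psi_\nu$ with $\nu\in S$ and $|\nu|>n$, then*
$$\sum_{\lambda\notin S,\ |\lambda|\ge n}\int_{I_\lambda}\mu^2\le C\|\mu\|^2 .$$

*Proof.* Fix $\lambda=(j,k)\notin S$ with $j\ge n$, and put $w=\exp(-2^j\operatorname{dist}(\cdot,x_\lambda))$. Then $\|w\|\le2^{-j/2}$. Let $\mathsf A$ be the averaging operator over the dyadic intervals of length $2^{-j-2l}$. The integer $l$ is chosen below, and until then implied constants do not depend on it. For $b\in\mathbb R$ put
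$$u=\mu-b,\qquad X=\|wu\|,\qquad Y=2^{-j/2}|b|,\qquad\omega=\|w\,\mathsf Au\|.$$

We first show that every Lipschitz function $g$ with $|g|+2^{-j}|g'|\lesssim w$ satisfies
$$\|\mathsf A(gu)\|+[gu]_S\lesssim2^{-\gamma l}X+\omega.\tag{4.1}$$
The bound for the first term follows from $\mathsf A(gu)=\mathsf A((g-\mathsf Ag)u)+\mathsf Ag\,\mathsf Au$.

For $\nu\in S$ with $|\nu|>j+l$ we have $\langle u,\psi_\nu\rangle=0$. Hence
$$|\langle gu,\psi_\nu\rangle|=|\langle(g-g(x_\nu))u,\psi_\nu\rangle|\lesssim2^{j-|\nu|}\|wu1_{I_\nu}\|.$$
The intervals $I_\nu$ of one level have bounded overlap, so these coefficients have $\ell_2$-norm $\lesssim2^{-l}X$.

For $|\nu|\le j+l$ we write
$$\langle gu,\psi_\nu\rangle=\langle\mathsf A(gu),\psi_\nu\rangle+\langle gu,\psi_\nu-\mathsf A\psi_\nu\rangle.$$
The function $\psi_\nu-\mathsf A\psi_\nu$ is supported in $I_\nu$ and has norm $\lesssim2^{-\gamma(j+2l-|\nu|)}$. So these coefficients have $\ell_2$-norm $\lesssim\|\mathsf A(gu)\|+2^{-\gamma l}X$. This proves (4.1).

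Since $g\mu\in L_2(E)$, condition (2.1) gives
$$\|g\mu\|\le K[gu]_S+K|b|\,[g]_S.\tag{4.2}$$
The choice $g=w$ yields
$$X\lesssim2^{-\gamma l}X+\omega+Y.\tag{4.3}$$

For a second choice, fix a compactly supported Lipschitz function $g_0$ with $\|g_0-\psi^*\|\le\|\psi^*\|/(8K\beta)$. Put $g=g_0(2^j(\cdot-x_\lambda))$. Because $\lambda\notin S$, we have $[\psi_\lambda^*]_S=0$. For large $j$ and $l$ it follows that
$$2^{j/2}[g]_S=[2^{j/2}g-\psi_\lambda^*]_S\le\frac{\|\psi^*\|}{4K},\qquad 2^{j/2}\|\mathsf Ag\|\ge\frac{\|\psi^*\|}2.$$
Insert these bounds and $\|g\mu\|\ge|b|\,\|\mathsf Ag\|-\|\mathsf A(gu)\|$ into (4.2). With (4.1) we get
$$Y\lesssim2^{-\gamma l}X+\omega.\tag{4.4}$$

Fix $l$ large enough. Then (4.3) and (4.4) give $X+Y\lesssim\omega$. Since $b$ was arbitrary,
$$\|\mu1_{I_\lambda}\|\lesssim\|w\mu\|\lesssim\omega_\lambda(\mathsf A\mu),\qquad\omega_\lambda(v):=\min_{b}\|w(v-b)\|.$$

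It remains to sum over $\lambda$. For every $v$ we have $\sum_k\omega_{j,k}(v)^2\lesssim\|v\|^2$. If $v$ takes constant values $v_k$ on the dyadic intervals of length $2^{-j}$, then also
$$\sum_k\omega_{j,k}(v)^2\lesssim2^{-j}\sum_{h\in\mathbb Z}e^{-2|h|}\sum_k|v_{k+h}-v_k|^2\lesssim2^{-j}\sum_k|v_{k+1}-v_k|^2.$$
Let $\Delta_i\mu$ be the Haar component of $\mu$ on level $i$. The sum of its squared jumps is $\lesssim2^i\|\Delta_i\mu\|^2$. Using the first bound for $i\ge j$ and the second for $i<j$, we obtain
$$\Big(\sum_k\omega_{j,k}(\mathsf A\mu)^2\Big)^{1/2}\lesssim\sum_{i<j+2l}2^{(i-j)/2}\|\Delta_i\mu\|.$$
Young's convolution inequality completes the proof. ∎

A set $E$ is *smooth* in an open interval $U$ if
$$\sup\frac{\big||E\cap J|-|E\cap J'|\big|}{h}\longrightarrow0\qquad(h\to0),$$
where the supremum is over adjacent intervals $J,J'\subset U$ of length $h$. The notion goes back to Kahane and Hungerford. Smooth sets with $0<|E\cap U|<|U|$ exist, see [1, 16].

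**Theorem 4.2.** *Let $E$ be smooth in some open interval $U$, with $0<|E\cap U|<|U|$. Then no index set is admissible for $E$.*

*Proof.* Suppose that $S$ satisfies (2.1). Let $\theta_j(x)$ be the density of $E$ in $[x,x+2^{-j}]$. For every $f\in L_1(\mathbb R)$,
$$\int_{\mathbb R}\big(1_E(x+2^{-j}t)-\theta_j(x)\big)f(t)\,dt\longrightarrow0\qquad(j\to\infty),\tag{4.5}$$
locally uniformly in $x\in U$. For indicators of dyadic intervals this follows from smoothness, and for general $f$ by approximation.

**Step 1: A kept wavelet at intermediate density.** Fix $\theta<1$ with $\theta>K^2\beta^2(1-\theta)$. The interval $U$ contains a density point of $E$ and one of $E^c$. Between them, the densities in consecutive dyadic intervals of length $2^{-n}$ change in steps $o(1)$. So there are indices $\lambda_n$ of level $n$ whose points $x_n=x_{\lambda_n}$ stay in a compact subset of $U$ and satisfy $\theta_n(x_n)\to\theta$. By (4.5),
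$$\|\psi^*_{\lambda_n}1_E\|^2\to\theta\|\psi^*\|^2,\qquad\|\psi^*_{\lambda_n}1_{E^c}\|^2\to(1-\theta)\|\psi^*\|^2.$$
If $\lambda_n\notin S$, then
$$\|\psi^*_{\lambda_n}1_E\|\le K[\psi^*_{\lambda_n}1_E]_S=K[\psi^*_{\lambda_n}1_{E^c}]_S\le K\beta\|\psi^*_{\lambda_n}1_{E^c}\|.$$
Hence $\lambda_n\in S$ for large $n$. Let $\mu_n\in L_2(E)$ be the biorthogonal function belonging to $\lambda_n$.

Fix a compactly supported Lipschitz function $g$ with $\|g-\psi\|\le1/(2K)$, and put
$$b_n=2^{n/2}g(2^n(\cdot-x_n))\,(1_E-\theta).$$
The function $\mu_n$ is supported in $E$, has norm at most $K$ and satisfies $\langle\mu_n,\psi_{\lambda_n}\rangle=1$. Therefore
$$\frac{1-\theta}2\le\langle\mu_n,b_n\rangle=\sum_\nu\langle\mu_n,\psi_\nu\rangle\langle b_n,\psi_\nu^*\rangle.\tag{4.6}$$
Both coefficient sequences are bounded in $\ell_2$, uniformly in $n$. We show that the sum is small.

**Step 2: The coefficients of $b_n$.** Fix $s\in\mathbb N$. Then
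$$\sum_{|\nu|\le n+s}|\langle b_n,\psi_\nu^*\rangle|^2\longrightarrow0\qquad(n\to\infty).\tag{4.7}$$
Indeed, level $i$ contributes at most $C2^i\|b_n\|_{L_1}^2\lesssim2^{i-n}$. For fixed $i-n$, the coefficient at each fixed position relative to $\lambda_n$ tends to zero by (4.5). The decay of $\psi^*$ gives a summable majorant over the positions. Dominated convergence proves (4.7).

For $i=|\nu|>n+s$ put
$$d_\nu:=2^{(i-n)/2}\langle b_n,\psi_\nu^*\rangle=2^{-n/2}\int_{\mathbb R}b_n(x_\nu+2^{-i}t)\,\psi^*(t)\,dt.$$
Truncating to $|t|\le R$ costs $O(1/R)$. The truncated integral vanishes unless $x_\nu$ is within $O(R2^{-n})$ of $x_n$. Freezing the factor $g$ costs $O(R2^{-s})$, and replacing $1_E$ by $\theta_i(x_\nu)$ costs $o(1)$ by (4.5). What remains is $O(1/R)$, since $\int\psi^*=0$.

With $R=2^{s/2}$ we obtain $|d_\nu|\lesssim2^{-s/2}$ for large $n$, uniformly in $\nu$. The decay of $\psi^*$ gives a second bound. Together,
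$$|d_\nu|\lesssim\min\big\{2^{-s/2},(1+2^n\operatorname{dist}(x,x_n))^{-1}\big\}\qquad\text{for }x\in J_\nu:=x_\nu+2^{-i}[0,1).\tag{4.8}$$

**Step 3: Summation.** Among the levels above $n+s$, only the set $O$ of omitted indices contributes to (4.6). Fix $L\in\mathbb N$. Call $\nu\in O$ *deep* if $J_\nu\subset J_\lambda$ for at least $L$ indices $\lambda\in O$.

Each point lies in fewer than $L$ intervals $J_\nu$ with $\nu\in O$ not deep. By (4.8),
$$\sum_{\nu\in O\text{ not deep}}|\langle b_n,\psi_\nu^*\rangle|^2=\sum_{\nu\in O\text{ not deep}}2^n|J_\nu|\,d_\nu^2\lesssim L\int_{\mathbb R}\min\{2^{-s},(1+|t|)^{-2}\}\,dt\lesssim L2^{-s/2}.$$

The inclusion $J_\nu\subset J_\lambda$ implies $I_\nu\subset I_\lambda$. So each deep wavelet is supported in $G=\{\sum_{\lambda\in O}1_{I_\lambda}\ge L\}$. By Lemma 4.1,
$$\sum_{\nu\text{ deep}}|\langle\mu_n,\psi_\nu\rangle|^2\le\beta^2\|\mu_n1_G\|^2\lesssim L^{-1}.$$

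Apply the Cauchy-Schwarz inequality to the three parts of (4.6) and let $n\to\infty$. This gives
$$1-\theta\lesssim L^{1/2}2^{-s/4}+L^{-1/2}$$
with a constant independent of $s$ and $L$. Letting $s\to\infty$ and then $L\to\infty$ yields a contradiction. ∎

**Corollary 4.3.** *The sets that have an admissible selection are meagre in the space of measurable sets with the metric $|E\triangle E'|$. Moreover, there is a union of dyadic intervals, accumulating only at $0$, that has no admissible selection.*

*Proof.* Let $\mathcal G_K$ consist of the sets $E$ for which some $S$ satisfies (2.1). This class is closed. Indeed, if $E_n\to E$, a subsequence of the indicators of the corresponding $S_n$ converges pointwise. Both inequalities in (2.1) pass to the limit, the second one when applied to $f1_{E_n}$.

Any set can be changed on an arbitrarily short interval so that Theorem 4.2 applies. Hence $\mathcal G_K$ is nowhere dense, which proves the first claim.

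For the second claim start with $E_0=\varnothing$ and $t_0=\varepsilon_0=1$. Suppose that $E_p\subset[t_p,1)$ and $\varepsilon_p>0$ are given. Choose a power of two $t_{p+1}\le\frac12\min\{t_p,\varepsilon_p\}$. The union of $E_p$ with a non-trivial smooth subset of $(t_{p+1},2t_{p+1})$ lies outside $\mathcal G_{p+1}$. By closedness we may replace this subset by a finite union of dyadic subintervals. This defines $E_{p+1}$. Choose $\varepsilon_{p+1}>0$ smaller than its distance from $\mathcal G_{p+1}$.

The union of all $E_p$ is within distance $\varepsilon_p$ of each $E_p$. It therefore lies in no $\mathcal G_p$. ∎

### 4.2 A note on the Haar system

Let $\mathcal D$ be the set of dyadic subintervals of $[0,1)$, and let $h_J$ take the values $\pm1$ on the two halves of $J$. Weigt's question allows renormalization and does not require completeness, so it needs a separate argument. The proof steers a majority vote by forced moves, an idea familiar from [13].

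**Theorem 4.4.** *There is a measurable partition $[0,1)=E_0\cup E_1$ for which no partition $\mathcal D=\mathcal D_0\cup\mathcal D_1$ and no constant $C$ satisfy*
$$\sum_{J\in\mathcal D_i}\|c_Jh_J1_{E_i}\|^2\le C\Big\|\sum_{J\in\mathcal D_i}c_Jh_J1_{E_i}\Big\|^2,\qquad i=0,1,\tag{4.9}$$
*for all finitely supported $c$.*

*Proof.* Let $n$ be odd, and let $E_i$ be the set of points whose first $n$ binary digits have majority $i$. We show that (4.9) forces $C\to\infty$ as $n\to\infty$. Placing rescaled copies of these partitions in disjoint dyadic intervals then proves the theorem.

Call $J$ *mixed* if it meets both sets, and call the maximal non-mixed intervals *leaves*. Together they form a finite binary tree. For a node $J$, let $e_i(J)$ be the number of leaves in $J\cap E_i$ minus the number of mixed intervals from $\mathcal D_i$ contained in $J$.

The functions $h_{J'}1_{E_i}$ with mixed $J'\in\mathcal D_i$ are nonzero and constant on leaves. By (4.9) they are independent, so $e_i(J)\ge0$. Counting nodes gives $e_0(J)+e_1(J)=1$. We call the index $i$ with $e_i(J)=1$ the *colour* of $J$. Leaves in $E_i$ have colour $i$.

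A mixed interval $J$ with halves $J',J''$ satisfies
$$e_i(J)=e_i(J')+e_i(J'')-1_{\mathcal D_i}(J).$$
So if $J$ has colour $0$, then either both halves have colour $0$, or exactly one does and $J\in\mathcal D_1$. In the second case we call $J$ *forced*.

By symmetry assume that $[0,1)$ has colour $0$. Start a random walk there, and move at each step to a uniformly chosen half of colour $0$. The walk ends at a leaf in $E_0$. Let $\mu$ be the density of a uniformly distributed point in this final leaf.

A reachable interval $J$ is visited with probability $\mu_J|J|$, where $\log_2\mu_J$ is the number of forced steps before $J$. Moreover,
$$\mu=1+\sum_{J\text{ forced, reachable}}\pm\mu_Jh_J.$$
The sum equals $-1$ on $E_1$. With $\theta_J=|J\cap E_1|/|J|$, inequality (4.9) therefore gives
$$\mathbb E\sum_{J\text{ forced, visited}}\mu_J\theta_J\le C/2.$$

Fix $1\le s<n$. Stop the walk at the first interval $J^*$ that has $\theta_{J^*}<1/4$ or depth $n-s$. Let $Z$ be the number of forced steps before $J^*$. The last display gives $\mathbb E(2^Z-1)\le2C$, and hence $\mathbb EZ\le2C$.

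The probabilities of a symmetric binomial law with $t$ trials are at most $t^{-1/2}$. So each step before $J^*$ changes $\theta_J$ by at most $s^{-1/2}$. Unforced steps preserve its conditional mean. Thus
$$\mathbb E\theta_{J^*}\ge\tfrac12-2Cs^{-1/2}.$$

If $\theta_{J^*}\ge1/4$, then $J^*$ is mixed and has depth $n-s$. Such intervals have total length at most $s(n-s)^{-1/2}$. The sum of $\mu_J^2|J|$ over all possible values $J$ of $J^*$ is $\mathbb E2^Z\le1+2C$. The Cauchy-Schwarz inequality now gives
$$\tfrac12-2Cs^{-1/2}\le\mathbb E\theta_{J^*}\le\tfrac14+\big((1+2C)\,s\,(n-s)^{-1/2}\big)^{1/2}.$$
For fixed $C$ this fails if first $s$ and then $n$ are chosen large. ∎

## 5 High-dimensional approximation

We return to Chui-Wang wavelets and fix $I=[0,1-\eta]$ and an admissible $S_a$ from Corollary 3.2. Let $\varrho=\prod_{i=1}^d\varrho_i$ be a positive product density on $[0,1]^d$. Up to an additive constant, the transformation of [17] is
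$$\mathrm R(\mathbf y)=\Big((1-\eta)\int_0^{y_i}\varrho_i(t)\,dt\Big)_{i=1}^d\in I^d.$$

Let $W_n$ be the span on $I^d$ of the tensor products of wavelets from $S_a$ whose levels satisfy $\sum_i\max\{j_i,0\}\le n$. There are $O(2^nn^{d-1})$ such products. Let $\mathbf y_1,\dots,\mathbf y_M$ be i.i.d. with density $\varrho$, and let $\mathbf A$ be the matrix of the values of these products at the points $\mathrm R(\mathbf y_\nu)$. Denote by $g_n\in W_n$ the least squares fit to the values $f(\mathbf y_\nu)$.

**Corollary 5.1.** *There is a constant $C=C(m,d,\eta,S_a)$ with the following property. Let $g=f\circ\mathrm R^{-1}\in H^m_{\mathrm{mix}}(I^d)$, $n,r\ge1$ and $M/\log M\ge Cr2^nn^{d-1}$. Then, with probability at least $1-2M^{-r}$, the matrix $\mathbf A$ has full column rank and condition number at most $C$, and*
$$\|f-g_n\circ\mathrm R\|_{L_2([0,1]^d,\varrho)}\le C\,2^{-mn}n^{(d-1)/2}\,\|g\|_{H^m_{\mathrm{mix}}(I^d)}.$$

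*Proof.* With Theorem 3.1 at hand we can follow the standard argument of [7, 14]. Put $N=2^nn^{d-1}$ and $\varepsilon=2^{-mn}n^{(d-1)/2}\|g\|_{H^m_{\mathrm{mix}}(I^d)}$.

The transformed samples are uniform on $I^d$. By Theorem 3.1(ii) and tensorization, the spectrum of $\mathbb E\,\mathbf A^\top\mathbf A/M$ lies in a fixed compact subset of $(0,\infty)$. Each row of $\mathbf A$ has squared norm $\lesssim N$. The matrix Chernoff inequality [19] shows that $\mathbf A^\top\mathbf A/M$ satisfies the same spectral bounds up to a factor $2$, except with probability $O(Ne^{-cM/N})\le M^{-r}$.

Extend $g$ boundedly to $\tilde g\in H^m_{\mathrm{mix}}(\mathbb T^d)$ by a tensor product of univariate extension operators. By [14], see also [17, Section 2.1], the hyperbolic wavelet projection $P_n$ satisfies
$$\|\tilde g-P_n\tilde g\|_{L_2}\lesssim\varepsilon,\qquad\|\tilde g-P_n\tilde g\|_{L_\infty}\lesssim\sqrt N\,\varepsilon.$$
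By Theorem 3.1(i), the restriction $v=P_n\tilde g|_{I^d}$ belongs to $W_n$.

Bernstein's inequality bounds the empirical mean of $|g-v|^2$ by a multiple of $\varepsilon^2+N\varepsilon^2r\log M/M\lesssim\varepsilon^2$, except with probability $M^{-r}$. The function $g_n-v$ is the empirical orthogonal projection of $g-v$ onto $W_n$. The spectral bounds give $\|g_n-v\|_{L_2(I^d)}\lesssim\varepsilon$, and a change of variables finishes the proof. ∎

**Remark 5.2.** For $d=1$ and the shrinking gap $\eta=(m-1)2^{-n-1}$ of [17], nothing has to be omitted. Each B-spline of $V_{n+1}$ then has a knot interval in $I$. Local linear independence gives $\|v\|_{L_2(\mathbb T)}\le C_m\|v\|_{L_2(I)}$ for $v\in V_{n+1}$. This is the eigenvalue bound assumed in [17].

## 6 Conclusion and outlook

On intervals with dyadic end points, and hence on the corresponding cubes, Chui-Wang wavelets of every order yield a Riesz basis by omission alone. From order three on, the centre rule has to be replaced, for instance by its shifted version. We have not optimized the Riesz constants, which may be large for high orders. On general measurable sets no rule exists for any of the wavelets considered here. A natural next case is that of tensor product wavelets on a triangle or a disc, since non-rectangular supports arise for dependent input variables.

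## A An estimate for the Euler-Frobenius roots

**Lemma A.1.** *For $m\ge4$ we have $(T_0)_{11}>0.71$.*

*Proof.* Write $r=r_1$ and $\Pi(t)=c\prod_\nu(t+r_\nu)(1+r_\nu t)$. Inserting this into the definition of $T_0$ gives
$$(T_0)_{11}=\Big(\frac{2\sqrt r}{1+r}\Big)^{m-1}\frac{\sqrt{1-r+r^2}}{1+r^2}\prod_{\nu\ge2}Q(r_\nu)\sqrt{(1+r_\nu^2/r)(1+rr_\nu^2)},$$
where
$$Q(u)=\frac{1+u/r^2}{(1+ru)(1-u^2/r^2)}.$$
The function $Q$ increases on $[0,r)$ and $Q(0)=1$. So the product over $\nu$ is at least $Q(r_2)$.

We locate $r_1$ and $r_2$ with the Poisson formula
$$\Pi(e^{\mathrm i\omega})=e^{\mathrm i(m-1)\omega}\Big(2\sin\frac\omega2\Big)^{2m}\sum_{l\in\mathbb Z}(\omega+2\pi l)^{-2m}.$$
Put $\omega=\pi+\mathrm iy$ and $y=\pi\tan\vartheta$ with $0\le\vartheta\le\pi/4$, and pair the terms $l$ and $-l-1$. Then $\Pi(-e^{-y})=0$ is equivalent to $\cos(2m\vartheta)+\delta(\vartheta)=0$, where $\delta$ is real, continuous and satisfies
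$$|\delta(\vartheta)|\le\sum_{l\ge1}\Big(\frac2{1+(2l+1)^2}\Big)^4<0.002.$$

Let $\vartheta_0=\pi/(4m)$. Since $\sin(0.001\pi)>0.003$, there is no solution up to $0.998\vartheta_0$. There is one below $1.002\vartheta_0$, and another between $1.002\vartheta_0$ and $3.002\vartheta_0$. Put $y_i=-\log r_i$. Using $\vartheta_0\le\pi/16$ and the monotonicity of $\tan(x)/x$, we get
$$y_1\le\frac{2.51}m,\qquad\frac{y_2}{y_1}\le\frac{\tan(3.002\,\pi/16)}{0.998\,\pi/16}<\frac72.$$

Consequently,
$$\Big(\frac{2\sqrt r}{1+r}\Big)^{m-1}=\cosh(y_1/2)^{1-m}\ge e^{-(m-1)y_1^2/8}>0.86.$$
Since $r^{9/2}-r^5<0.04$ on $[0,1]$, we also have
$$Q(r_2)\ge Q(r^{7/2})=\frac{1+r^{3/2}}{(1+r^{9/2})(1-r^5)}\ge\frac{1+r^2}{1.04}.$$
Finally $\sqrt{1-r+r^2}\ge0.866$. Altogether $(T_0)_{11}\ge0.86\cdot0.866/1.04>0.71$. ∎
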